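\documentclass[a4paper,12pt,reqno]{amsart}

\usepackage{amssymb,tikz}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\def\ra{\rightarrow}
\def\dra{\dashrightarrow}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Spurious Likelihood Maxima in Unified Chain Graphs]{A Sharp Threshold for Spurious Likelihood Maxima in Gaussian Unified Chain Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Unified chain graphs distinguish causes that interfere with other units (fathers) from causes that do not (mothers). They are fitted by an alternating procedure that is only known to approach stationary points of the likelihood. In this paper, we determine how far this guarantee can be improved when the model is correct. Consider a chain component with $k$ nodes, and let $\rho$ be the largest canonical correlation between its fathers and its mothers. We prove that if $\rho \leq 2\sqrt{k+1}/(k+2)$, then the true parameter is the only stationary point of the population likelihood. We also prove that this constant is optimal for every connected undirected graph on $k \geq 2$ nodes: Arbitrarily little above it, there are open sets of distributions for which the likelihood has arbitrarily bad local maxima and the procedure is inconsistent. Neither of the two classes of chain graphs being unified has this defect. Finally, we show that random restarts may need exponentially many attempts, whereas a least squares initialization restores consistency.
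\end{abstract}

\maketitle

\section{Motivation}\label{sec:motivation}

A vaccine protects the individual who receives it and, by reducing contagion, her contacts too. A gene that makes her a healthy carrier protects nobody else. To represent both kinds of causes in one Gaussian model, \citet{Pena2018} introduced unified chain graphs (UCGs). A cause of the first kind is called a father, and it acts through a solid edge as in a Lauritzen-Wermuth-Frydenberg chain graph, or LWF CG \citep{Lauritzen1996}. A cause of the second kind is called a mother, and it acts through a dashed edge as in an Andersson-Madigan-Perlman chain graph, or AMP CG \citep{Anderssonetal2001}.

To compute the maximum likelihood estimate (MLE), \citet[Section 6]{Pena2018} sets the coefficients of the mothers to zero, and then alternates between fitting the LWF part and the AMP part of the model. He warns that the result may be only a local maximum. His experiments show mostly accurate runs and some very bad ones, for which he suggests multiple restarts.

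There are good reasons to expect local maxima to be a small sample problem. The log-likelihood of a LWF CG is concave in its canonical parameters. That of an AMP CG can be multimodal \citep{DrtonandRichardson2004,Drton2006}. However, \citet{DrtonandRichardson2004} show for their bivariate model that, if the model is correct, then the probability of multimodality vanishes asymptotically. More generally, the least squares step for AMP CGs is consistent with any fixed weight matrix.

This expectation is wrong for UCGs. Consider Figure \ref{fig:models} (a). An individual with disease severity $Y_1$ receives a vaccine dose $F$ and has gene expression level $M$. She has nine contacts, with severities $Y_2, \ldots, Y_{10}$. Both causes protect her, with coefficients $-1$ and $-2$. Carriers tend to receive lower doses, so that the correlation between $F$ and $M$ is about $-0.71$. With the remaining parameters as in Section \ref{sec:restarts}, the procedure estimates the two coefficients at more than $+2.6$ and $+1.6$ in all sufficiently large samples. That is, it is given the correct graph and reports both causes as harmful.

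\begin{figure}[t]
\begin{center}
\begin{tabular}{|c|c|}
\hline
\begin{tikzpicture}[inner sep=1mm]
\node at (0.6,0) (F) {$F$};
\node at (2.4,0) (M) {$M$};
\node at (1.5,-1) (Y1) {$Y_1$};
\node at (0,-2) (Y2) {$Y_2$};
\node at (1,-2) (Y3) {$Y_3$};
\node at (2,-2) {$\cdots$};
\node at (3,-2) (Yk) {$Y_k$};
\path[-] (F) edge (M);
\path[->] (F) edge (Y1);
\path[->,dashed] (M) edge (Y1);
\path[-] (Y1) edge (Y2);
\path[-] (Y1) edge (Y3);
\path[-] (Y1) edge (Yk);
\end{tikzpicture}
&
\begin{tikzpicture}[inner sep=1mm]
\node at (-1,-1.5) (M) {$M$};
\foreach \i/\x in {1/0.5,2/2.5,3/4.5}{
\node at (\x,-1.5) (Y\i) {$Y_{\i}$};
\node at (\x-0.5,0) (F\i) {$F_{\i}$};
\node at (\x+0.5,0) (H\i) {$F'_{\i}$};
\path[->] (F\i) edge (Y\i);
\path[->] (H\i) edge (Y\i);}
\path[->,dashed] (M) edge (Y1);
\path[-] (Y1) edge (Y2);
\path[-] (Y2) edge (Y3);
\end{tikzpicture}
\\
(a) & (b)\\
\hline
\end{tabular}
\end{center}
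\caption{(a) The vaccine example. (b) The UCG of Theorem \ref{the:above} for a path with three nodes. The undirected edges joining all the parents in (b) are omitted.}\label{fig:models}
\end{figure}

In this paper, we find exactly how much correlation between fathers and mothers is safe. For a chain component with $k$ nodes, the critical value is
\[
\rho_k = \frac{2\sqrt{k+1}}{k+2}.
\]
This is about $0.87$ for a pair of individuals, $0.55$ for 10 individuals and $0.20$ for 100. The critical value is the same for every connected contact network of size $k$, from a path to a complete graph. In particular, no positive correlation is safe for all network sizes.

Section \ref{sec:preliminaries} recalls the model and the procedure. Section \ref{sec:below} proves uniqueness up to the threshold, and Section \ref{sec:above} shows that the threshold is optimal. Section \ref{sec:restarts} treats the vaccine example and the choice of initial values. Section \ref{sec:discussion} discusses related work and limitations. All the proofs are given in Appendix A.

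\section{Preliminaries}\label{sec:preliminaries}

A UCG $G$ has undirected ($-$), solid ($\ra$) and dashed ($\dra$) edges, at most one per pair of nodes, and no semidirected cycles. Its chain components are the connected components of its undirected part. The fathers of a component $K$ are the nodes with a solid edge into $K$, and its mothers are the nodes with a dashed edge into $K$. No node may be both a father and a mother of the same component. We write $G_K$ for the subgraph induced by $K$. Unless otherwise stated, distributions are centered and regular Gaussian.

Fix a component $K$ with $k$ nodes. Let $Y$, $M$ and $F$ be the column vectors of its nodes, mothers and fathers. The model of $G$ consists of the products, over the components, of conditional distributions of the form
\begin{equation}\label{eq:model}
Y \mid M, F \sim \mathcal{N}(BM + \Lambda \Gamma F, \Lambda), \qquad \Lambda = \Omega^{-1}.
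\end{equation}
Here, $B_{ij}=0$ unless $j \dra i$ is in $G$, $\Gamma_{ij}=0$ unless $j \ra i$ is in $G$, and $\Omega$ is positive definite with $\Omega_{ij}=0$ unless $i=j$ or $i - j$ is in $G$. In the notation of \citet{Pena2018}, $B=(\beta_K)_{K,Mo(K)}$, $\Gamma=-\Omega_{K,Fa(K)}$ and $\Omega=\Omega_{K,K}$. His Theorem 3 identifies this model with the Gaussian distributions that are globally Markov with respect to $G$. We only use the parameterization, and open sets of distributions are understood relative to it.

The likelihood factorizes over the components, so we study one of them. Its parameter $\theta=(B,\Gamma,\Omega)$ ranges over an open convex subset $\Theta$ of a linear space. Let
\[
\mu = \Lambda \Gamma F \quad \text{and} \quad e = Y - BM - \mu.
\]
For a covariance matrix $S$ over $(Y,M,F)$, let $E_S$ denote expectation under $\mathcal{N}(0,S)$, and define
\[
L_S(\theta) = -\log \det \Omega + E_S[e^T \Omega e].
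\]
If $S_n$ is the second moment matrix of $n$ independent observations, then the log-likelihood is $-\frac{n}{2} L_{S_n}$ plus a constant. Thus, maxima of the likelihood are minima of $L_{S_n}$.

We assume throughout that the model is correct. The true parameter is $\theta^*=(B^*,\Gamma^*,\Omega^*)$, the true covariance matrix is $\Sigma$, and $L_\Sigma$ represents the population likelihood. The Kullback-Leibler divergence of $\theta$ from the truth is $(L_\Sigma(\theta)-L_\Sigma(\theta^*))/2$. We say that a statement holds \emph{eventually} if, with probability one, it holds for all sufficiently large $n$. Since $S_n \ra \Sigma$ almost surely, it suffices to prove such a statement for all $S$ near $\Sigma$.

We denote by $\rho$ the largest correlation under $\Sigma$ between a linear function of $M$ and a linear function of $F$. We set $\rho=0$ if there are no mothers or no fathers.

One iteration of the procedure of \citet{Pena2018} minimizes $L_S$ over $(\Gamma,\Omega)$ for fixed $B$, and then over $B$ for fixed $(\Gamma,\Omega)$. The first minimization uses iterative proportional fitting, which we assume to be run to convergence. The second uses generalized least squares. Let $T_S(B)$ denote the value of $B$ after one iteration, and let
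\[
g_S(B) = \min_{\Gamma,\Omega} L_S(B,\Gamma,\Omega).
\]
The next lemma collects the elementary facts that we need. Its statement about accumulation points is an instance of \citet[Proposition 1]{DrtonandEichler2006}.

\begin{lemma}\label{lem:basic}
The following hold for positive definite $S$.
\begin{itemize}
\item[(a)] Every sublevel set $\{L_S \leq c\}$ is compact. It remains within a fixed compact subset of $\Theta$ under small changes of $S$.
\item[(b)] For each $B$, the function $L_S(B,\cdot,\cdot)$ has exactly one stationary point, which is its minimizer. The gradient of $g_S$ is the partial gradient of $L_S$ in $B$ at this point. Both $g_S(B)$ and $T_S(B)$ are smooth in $(B,S)$.
\item[(c)] $T_S(B)$ lies in the connected component of $\{g_S \leq g_S(B)\}$ that contains $B$. Moreover, $g_S(T_S(B))<g_S(B)$ unless $B$ is stationary for $g_S$, and every accumulation point of the iterates is stationary.
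\end{itemize}
\end{lemma}

In particular, the stationary points of $g_S$ correspond to those of $L_S$, and every local minimum of $g_S$ gives a local maximum of the likelihood.

\section{Uniqueness up to the Threshold}\label{sec:below}

In this section, we give a condition under which the procedure is globally convergent. It involves only the size of the component and the distribution of its parents. Thus, it can be assessed before any outcome is observed.

\begin{theorem}\label{the:below}
If $\rho \leq \rho_k$, then $\theta^*$ is the only stationary point of $L_\Sigma$. If $\rho<\rho_k$, then eventually the sample likelihood has exactly one stationary point, and the procedure converges to the MLE from every initial value.
\end{theorem}

The case $\rho=0$ covers LWF and AMP CGs. It also covers the mother-child UCG of \citet{Pena2018}, whose parents are independent, and any study in which the fathers are randomized independently of the mothers.

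The role of $\rho$ can be read from Equation \ref{eq:model}. The coefficients $\Lambda\Gamma$ of the fathers are tied to the error covariance. Hence, a wrong $\Omega$ may prevent the fathers' contribution from being fitted correctly. If the mothers are correlated with the fathers, then $B$ moves to compensate. This distorts the residuals, which may in turn support the wrong $\Omega$. The theorem says that this loop cannot sustain itself when $\rho \leq \rho_k$.

\section{Spurious Maxima above the Threshold}\label{sec:above}

In this section, we show that $\rho_k$ cannot be increased, whatever the undirected graph on $K$. One dashed edge suffices. We denote its coefficient by $b$.

\begin{theorem}\label{the:above}
Take any connected undirected graph $G_K$ with $k \geq 2$ nodes. It can be extended to a UCG, with one dashed edge into $K$ and two solid edges into each node of $K$, that has the following property. For all $\bar{r}>\rho_k$ and $c>0$, the model contains a nonempty open set of distributions for which $\rho<\bar{r}$, $b^*>0$, and
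\begin{itemize}
\item[(i)] the population likelihood has a local maximum with $b<0$, and eventually so does the sample likelihood;
\item[(ii)] eventually, all the iterates of the procedure started at $b=0$ satisfy $b \leq 0$; and
\item[(iii)] every parameter with $b \leq 0$ has Kullback-Leibler divergence greater than $c$ from the truth.
\end{itemize}
\end{theorem}

So the procedure is inconsistent, and it never recovers the sign of the mother's effect. Since this happens on an open set, assuming generic parameters does not help. Item (i) is a property of the likelihood itself and, thus, it concerns other local search methods too.

Figure \ref{fig:models} (b) illustrates the UCG. The proof starts from a residual for which the inequalities behind Theorem \ref{the:below} are nearly tight. It then builds fathers for which this residual solves the likelihood equations for $(\Gamma,\Omega)$. These equations become flow conservation conditions on a spanning tree of $G_K$, which is why connectivity is all that is needed.

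\section{Initial Values and Restarts}\label{sec:restarts}

In this section, we return to Figure \ref{fig:models} (a). Let
\begin{equation}\label{eq:star}
Y_1 = -F - 2M + \epsilon_1, \qquad Y_j = -F + \epsilon_1 + \epsilon_j \quad (2 \leq j \leq k),
\end{equation}
where the $\epsilon_i$ are standard normal, and independent of each other and of $(F,M)$. This is Equation \ref{eq:model} with $b^*=-2$, $\Gamma^*=(-1,0,\ldots,0)^T$, $\Omega^*_{11}=k$, and $\Omega^*_{1j}=-1$ and $\Omega^*_{jj}=1$ for $j \geq 2$. The next theorem shows that one father and one mother already come close to the threshold, and that extreme parameter values are not needed.

\begin{theorem}\label{the:star}
Consider Equation \ref{eq:star} with $k \geq 2$.
\begin{itemize}
\item[(i)] Let $F$ and $M$ have common variance $v$ and correlation $-r$, where $\rho_{k-1}<r<1$. If $v$ is large enough, then the population likelihood has a local maximum that is not global.
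\item[(ii)] Let $k=10$, $\var(F)=10$, $\var(M)=20$ and $\cov(F,M)=-10$. Eventually, the procedure started at $b=0$ converges to a local maximum at which the coefficients of $F$ and $M$ in the mean of $Y_1$ lie in $(2.6,2.7)$ and $(1.6,1.7)$, respectively.
\end{itemize}
\end{theorem}

The component in item (ii) has the size used in the experiments of \citet{Pena2018}, and its parameters lie in the ranges used there. In particular, those experiments draw the coefficients of the mothers from $[-3,3]$. A natural restart scheme draws the initial values from the same interval.

\begin{theorem}\label{the:restarts}
For every $m \geq 1$, there is a UCG of maximum degree 11 with $m$ dashed edges, in which $G_K$ is a tree with $10m$ nodes, such that the following holds eventually for each distribution in a nonempty open set. The likelihood has at least $2^m$ local maxima, and the procedure started uniformly at random in $[-3,3]^m$ converges to the MLE with probability at most $(5/12)^m$.
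\end{theorem}

There is a simple remedy, namely the classical one of starting from a consistent estimate. \citet[Section 3.3]{DrtonandEichler2006} do so for AMP CGs. The results above show why this matters for UCGs.

\begin{theorem}\label{the:warm}
Regress $Y$ on $(M,F)$ by unrestricted least squares, and initialize the free entries of $B$ with the corresponding coefficients. Then, whatever the value of $\rho$, eventually the MLE is unique and the procedure converges to it.
\end{theorem}

\section{Discussion}\label{sec:discussion}

Combining LWF and AMP edges creates spurious maxima that survive unlimited data. We have shown that they are ruled out up to the correlation $\rho_k$, and that no assumption on the undirected graph alone rules them out any further.

The closest earlier results are those of \citet{DrtonandRichardson2004}, \citet{Drton2006} and \citet{DrtonandEichler2006}. In their models, multimodality requires sampling error or misspecification. Our examples involve neither. \citet{Jinetal2016} construct arbitrarily bad population maxima for Gaussian mixtures, and show that random initialization may succeed with exponentially small probability. Theorems \ref{the:above} and \ref{the:restarts} follow the pattern of their statements, but concern an identifiable model without latent variables. Sharp thresholds for spurious optima are also known in low-rank matrix recovery \citep{Zhangetal2019}. The strategy of fixing the spurious point first and solving for the instance afterwards is used there too.

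Our results have some limits. The threshold is optimal for each undirected graph when the parents may be chosen freely. A given arrangement of directed edges may tolerate more correlation, and we do not determine how much. The examples close to the threshold have small error variances. Our sample statements are asymptotic for a fixed graph.

Finally, the largest residual differences in Table 2 of \citet{Pena2018} are about 578, 3157 and 5802 for 500, 2500 and 5000 observations. This roughly linear growth is compatible with spurious population maxima. However, those runs were subject to an iteration limit, so slow convergence may also explain it.

\section*{Appendix A: Proofs}

We write $E$ for the expectation under the distribution being considered. With $R=Y-BM$, we have
\[
L_S = -\log\det\Omega + E_S\big[R^T\Omega R - 2R^T\Gamma F + (\Gamma F)^T \Lambda \Gamma F\big].
\]
Let $(B',\Gamma',\Omega')$ be a direction that respects the zero restrictions. Since $R=e+\mu$, the derivative of $L_S$ in this direction is
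\begin{equation}\label{eq:first}
\begin{split}
&-2E_S[e^T\Omega B'M] - 2E_S[e^T\Gamma' F]\\
&\qquad + \tr\big(\Omega'(E_S[ee^T+e\mu^T+\mu e^T]-\Lambda)\big).
\end{split}
\end{equation}
When $B'=0$, the second derivative is
\begin{equation}\label{eq:second}
\tr\big((\Lambda\Omega')^2\big) + 2E_S\big[(\Gamma'F-\Omega'\mu)^T\Lambda(\Gamma'F-\Omega'\mu)\big].
\end{equation}
Both formulas remain valid for singular $S$. The second is positive for $(\Gamma',\Omega') \neq 0$ provided that the fathers of each node are linearly independent under $S$.

\begin{proof}[Proof of Lemma \ref{lem:basic}]
If $S \succeq \kappa I$ with $\kappa>0$, then
\[
L_S(\theta) \geq -\log\det\Omega + \kappa\tr\Omega + \kappa\tr(B^T\Omega B) + \kappa\tr(\Gamma^T\Lambda\Gamma).
\]
On a sublevel set, the first two terms keep the eigenvalues of $\Omega$ away from zero and infinity. The last two then bound $B$ and $\Gamma$. This proves (a).

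By Equation \ref{eq:second}, $L_S$ has a positive definite Hessian in $(\Gamma,\Omega)$. It is also a strictly convex quadratic function of $B$. Thus, (b) follows from (a), the implicit function theorem and the chain rule.

Let $(\Gamma,\Omega)$ be the minimizer for $B$. By convexity, every $\tilde{B}$ on the segment from $B$ to $T_S(B)$ satisfies
\[
g_S(\tilde{B}) \leq L_S(\tilde{B},\Gamma,\Omega) \leq g_S(B).
\]
The last inequality is strict at $T_S(B)$ unless $B$ is stationary. Finally, the values of $g_S$ along the iterates decrease to a limit. By continuity, an accumulation point $B_\infty$ satisfies $g_S(T_S(B_\infty))=g_S(B_\infty)$, so it is stationary.
\end{proof}

\begin{lemma}\label{lem:ball}
Every sufficiently small closed ball $\Theta_0$ around $\theta^*$ has the following property. There is $\kappa>0$ such that, for all $S$ near $\Sigma$, the function $L_S$ is strictly convex on $\Theta_0$, and the set $\{L_S \leq L_\Sigma(\theta^*)+\kappa\}$ is nonempty and contained in $\Theta_0$. In particular, $L_S$ has a unique global minimizer, which is its only stationary point in $\Theta_0$.
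\end{lemma}

\begin{proof}
Let $\mu^*=\Lambda^*\Gamma^*F$ and $u=(B^*-B)M+\mu^*-\mu$. Then,
\[
L_\Sigma(\theta) = -\log\det\Omega+\tr(\Omega\Lambda^*)+E[u^T\Omega u].
\]
Hence, $\theta^*$ is the only global minimizer. The second derivative at $\theta^*$ is $\tr((\Lambda^*\Omega')^2)+2E[w^T\Omega^*w]$ with $w=B'M+\Lambda^*(\Gamma'F-\Omega'\mu^*)$. It is positive in every nonzero direction, which gives the convexity claim by continuity.

By Lemma \ref{lem:basic} (a), the infimum of $L_\Sigma$ outside $\Theta_0$ exceeds $L_\Sigma(\theta^*)+2\kappa$ for some $\kappa>0$. The remaining claim follows from the same lemma and the uniform convergence of $L_S$ to $L_\Sigma$ on compact sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:below}]
Let $\theta$ be stationary for $L_S$. Define
\[
a=(B^*-B)M, \quad f=\mu^*-\mu, \quad u=a+f, \quad \epsilon=Y-B^*M-\mu^*,
\]
so that $e=u+\epsilon$. Taking the directions $\Gamma'=\Gamma$ and $\Gamma'=\Gamma^*$ in Equation \ref{eq:first} gives $E_S[e^T\Omega\mu]=E_S[e^T\Omega^*\mu^*]=0$. The directions $B'=B^*-B$, $\Omega'=\Omega$ and $\Omega'=\Omega^*$ then give, respectively,
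\begin{equation}\label{eq:three}
\begin{gathered}
E_S[a^T\Omega e]=0, \qquad E_S[e^T\Omega e]=k,\\
E_S[e^T\Omega^*(e-2f)]=\tr(\Omega^*\Lambda).
\end{gathered}
\end{equation}

These identities are invariant under a change of basis of $\mathbb{R}^k$. Choose a basis in which $\Omega=I$ and $\Omega^*=\diag(\lambda_1,\ldots,\lambda_k)$, with $\lambda_1 \geq \cdots \geq \lambda_k>0$. Under $\Sigma$, the vector $\epsilon$ is independent of $(a,f)$ and $E[\epsilon_i^2]=1/\lambda_i$. Let
\begin{gather*}
\alpha_i=E[a_i^2]^{1/2}, \qquad \phi_i=E[f_i^2]^{1/2},\\
x_i=E[u_i^2], \qquad y_i=\alpha_i^2-\phi_i^2, \qquad X=\sum_i x_i.
\end{gather*}
Since $a_i$ is linear in $M$ and $f_i$ is linear in $F$, we have $x_i \geq \alpha_i^2+\phi_i^2-2\rho\alpha_i\phi_i$. The Cauchy-Schwarz inequality in $\mathbb{R}^2$ gives $\sqrt{1-\rho^2}\,|y_i|+2\rho\alpha_i\phi_i \leq \alpha_i^2+\phi_i^2$. Therefore,
\begin{equation}\label{eq:s}
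|y_i| \leq s x_i \quad \text{where} \quad s=(1-\rho^2)^{-1/2}.
\end{equation}
Note that $\rho \leq \rho_k$ is equivalent to $s \leq 1+2/k$.

First, let $S=\Sigma$. Since $2E[a_iu_i]=x_i+y_i$ and $E[e_i(e_i-2f_i)]=y_i+1/\lambda_i$, Equation \ref{eq:three} becomes
\begin{equation}\label{eq:scalar}
\sum_i y_i=-X, \qquad \sum_i \Big(1-\frac{1}{\lambda_i}\Big)=X, \qquad \sum_i(\lambda_i-1)=\sum_i\lambda_iy_i.
\end{equation}
Assume that $X>0$. Then, some $y_i$ is negative and, thus,
\[
\sum_i\lambda_iy_i < \lambda_1\sum_i\frac{|y_i|+y_i}{2} \leq \lambda_1\frac{(s-1)X}{2} \leq \frac{\lambda_1X}{k}.
\]
On the other hand, the sequences $\lambda_i$ and $1-1/\lambda_i$ are similarly ordered, so Chebyshev's sum inequality gives
\[
\sum_i(\lambda_i-1)=\sum_i\lambda_i\Big(1-\frac{1}{\lambda_i}\Big) \geq \frac{X}{k}\sum_i\lambda_i \geq \frac{\lambda_1X}{k}.
\]
This contradicts Equation \ref{eq:scalar}. Hence, $X=0$ and $u=0$. Since $(M,F)$ is regular, $a=f=0$. Equation \ref{eq:scalar} now gives $\sum_i(\lambda_i+1/\lambda_i-2)=0$, so $\Omega=\Omega^*$. It follows that $\theta=\theta^*$.

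Now, let $\rho<\rho_k$. Consider any sequence of matrices $S$ tending to $\Sigma$, and a stationary point $\theta$ of each $L_S$. We show that $\theta \ra \theta^*$. Uniformly over linear functions $z$ and $z'$ of $(Y,M,F)$,
\[
|E_S[zz']-E[zz']| \leq o(1)\,E[z^2]^{1/2}E[z'^2]^{1/2}.
\]
The second identity in Equation \ref{eq:three} thus gives $X+\sum_i1/\lambda_i=k+o(1)$. So $\lambda_k$ is bounded away from zero. Moreover, $\alpha_i$ and $\phi_i$ are bounded, because $x_i \geq (1-\rho)(\alpha_i^2+\phi_i^2)$. The other two identities then give
\[
\sum_iy_i=-X+o(1) \quad \text{and} \quad \sum_i(\lambda_i-1)=\sum_i\lambda_iy_i+o(1)\lambda_1.
\]
By Equation \ref{eq:s} and $X \leq k+o(1)$, we obtain
\[
\lambda_1-k \leq \lambda_1\Big(\frac{(s-1)k}{2}+o(1)\Big).
\]
Since $(s-1)k/2<1$, the eigenvalue $\lambda_1$ is bounded. Hence, in the original basis, $\Omega$ stays in a compact set of positive definite matrices, and $a$ and $f$ have bounded variances. So $\theta$ stays in a compact subset of $\Theta$. Each accumulation point is stationary for $L_\Sigma$ and, thus, equals $\theta^*$.

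Consequently, for $S$ near $\Sigma$, all the stationary points lie in the ball of Lemma \ref{lem:ball}, so there is exactly one. The procedure converges to it by Lemma \ref{lem:basic}.
\end{proof}

The next lemma is the core of Theorem \ref{the:above}. Consider a tree on $\{1,\ldots,k\}$ in which node 1 is a leaf attached to node 2. Label the other nodes so that each $i \geq 3$ has a unique neighbor $\pi(i)$ with $2 \leq \pi(i)<i$. A matrix is \emph{supported on the tree} if its off-diagonal entries vanish outside the edges of the tree.

\begin{lemma}\label{lem:construction}
Let $r>\rho_k$ be sufficiently close to $\rho_k$. There are a standard normal variable $M$, a possibly singular random vector $f \in \mathbb{R}^k$ that is jointly Gaussian with $M$, positive definite matrices $\Omega$ and $\Psi$ supported on the tree, and a matrix $H$ with the following properties. Write $a=(M,0,\ldots,0)^T$, $u=a+f$, $W=E[uu^T]$, $Z=E[uf^T]$ and $\Lambda=\Omega^{-1}$.
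\begin{itemize}
\item[(a)] $W$ is nonsingular, $(f_2,\ldots,f_k)$ is regular, $f_1$ is a multiple of $f_2$, and the multiple correlation of $M$ with $f$ is $r$.
\item[(b)] $E[a^T\Omega u]<0$.
\item[(c)] No entry of $\Omega f$ vanishes almost surely.
\item[(d)] $H+H^T=\Lambda-W$.
\item[(e)] $H\Omega$ and $(H+Z)\Psi$ have zero diagonals.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: The vector $f$ and the matrix $\Omega$.} Define
\begin{gather*}
A=\frac{2(k+1)}{k}, \qquad C=\frac{(k+2)\sqrt{k+1}}{k}, \qquad \delta=\frac{2(rC-A)}{k-1},\\
P=A+k+\delta, \qquad h=\frac{1-A+2rC}{C}.
\end{gather*}
Note that $A=\rho_kC$ and $C^2=(A-1)(A+k+1)$. So $\delta \downarrow 0$ as $r \downarrow \rho_k$, and we may assume that $r<1$ and $0<\delta<1$. Moreover,
\[
\Delta=AP-C^2=k+1+A\delta>0.
\]
Let $M$ and $U$ be standard normal with correlation $r$. Let $f_1=-hU$ and $f_2=U$. Let $f_3,\ldots,f_k$ have variance $\delta$, and be independent of each other and of $(M,U)$. Then, $u_1+hu_2=M$ and $u_2=U$, so (a) holds.

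Define the symmetric matrix $\Omega$ by
\[
x^T\Omega x=A(x_1+hx_2)^2-2C(x_1+hx_2)x_2+Px_2^2+\sum_{i \geq 3}\big(x_i^2+2\gamma x_ix_{\pi(i)}\big).
\]
It is supported on the tree, and it is positive definite for small $\gamma>0$. Since $(\Omega x)_1=A(x_1+hx_2)-Cx_2$, we have $(\Omega a)_1=AM$ and $(\Omega f)_1=-CU$. Thus, $E[a^T\Omega u]=A-rC<0$, which is (b). Also,
\begin{equation}\label{eq:ff}
E[f_i(\Omega f)_i]=
\begin{cases}
hC=1+A+(k-1)\delta & \text{if } i=1,\\
P-hC=k-1-(k-2)\delta & \text{if } i=2,\\
\delta & \text{if } i \geq 3.
\end{cases}
\end{equation}
These numbers are positive, which gives (c). Finally,
\begin{equation}\label{eq:trace}
\tr(W\Omega)=A-2rC+P+(k-2)\delta=k.
\end{equation}

\emph{Step 2: The matrix $H$.} For $i \geq 3$, let $n_i$ be the number of nodes that remain connected to $i$, including $i$, when the edge $i-\pi(i)$ is removed. Let $J$ be the antisymmetric matrix whose only nonzero entries are
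\[
J_{i,\pi(i)}=-J_{\pi(i),i}=-\frac{n_i(1-\delta)}{2\gamma} \qquad (i \geq 3).
\]
Define
\[
N=\tfrac{1}{2}\big(\Lambda-E[aa^T]+E[ff^T]\big) \quad \text{and} \quad H=N+J-Z.
\]
Equivalently, $H=\frac{1}{2}(\Lambda-E[aa^T]-E[ff^T])-E[af^T]+J$, which gives (d).

The first row of $J$ is zero. Thus, by Equation \ref{eq:ff} and the definition of $h$,
\[
(H\Omega)_{11}=\tfrac{1}{2}(1-A-hC)+rC=0.
\]
For $i \geq 3$, we have $n_i-\sum_{j:\pi(j)=i}n_j=1$ and, thus,
\[
(H\Omega)_{ii}=\tfrac{1}{2}(1-\delta)+\gamma\sum_jJ_{ij}=0.
\]
By (d) and Equation \ref{eq:trace}, $\tr(H\Omega)=0$. Therefore, $(H\Omega)_{22}=0$ as well.

\emph{Step 3: The choice of $r$ and $\gamma$.} Write $H^*=H+Z=N+J$. We show that $r$ and $\gamma$ can be chosen so that
\begin{equation}\label{eq:open}
N_{ii}>0 \text{ for all } i, \qquad N_{12}^2>N_{11}N_{22}, \qquad H^*_{i,\pi(i)} \neq 0 \text{ for } i \geq 3.
\end{equation}
For $i \geq 2$, we have $N_{ii}>0$ because $a_i=0$. Consider the leading $2 \times 2$ block of $2N$ at $\gamma=0$. In the coordinates $(x_1+hx_2,x_2)$, it equals
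\[
\frac{1}{\Delta}\begin{pmatrix} P & C\\ C & A \end{pmatrix}+\begin{pmatrix} -1 & 0\\ 0 & 1 \end{pmatrix}.
\]
This change of coordinates has determinant one. So the determinant of the block is
\[
\frac{1+P-A-\Delta}{\Delta}=\frac{\delta(1-A)}{\Delta}<0.
\]
In the original coordinates, and still at $\gamma=0$,
\[
2N_{11}=\frac{P-2hC+h^2A}{\Delta}-1+h^2.
\]
As $r \downarrow \rho_k$, the number $h$ tends to $h_0=(3k+2)/((k+2)\sqrt{k+1})$, and $2N_{11}$ tends to
\[
\frac{k+2}{k}\Big(h_0-\frac{1}{\sqrt{k+1}}\Big)^2>0.
\]
Fix $r$ so close to $\rho_k$ that $N_{11}>0$ at $\gamma=0$. The first two conditions in Equation \ref{eq:open} then hold for small $\gamma>0$ by continuity. So does the third, because $N$ stays bounded while $|J_{i,\pi(i)}| \ra \infty$ as $\gamma \ra 0$. Fix such a $\gamma$.

\emph{Step 4: The matrix $\Psi$.} Start with the block
\[
\begin{pmatrix} N_{12}^2/N_{11} & -N_{12}\\ -N_{12} & N_{12}^2/N_{22} \end{pmatrix}
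\]
on $\{1,2\}$, and zeros elsewhere. The block is positive definite by Equation \ref{eq:open}. Since $H^*$ and $N$ agree on $\{1,2\}$, the product $H^*\Psi$ has zero diagonal.

For $i=3,\ldots,k$ in turn, let $j=\pi(i)$ and add to $\Psi$ the following block on the rows and columns $(j,i)$:
\[
\omega_i\begin{pmatrix} -H^*_{ji}/N_{jj} & 1\\ 1 & -H^*_{ij}/N_{ii} \end{pmatrix}.
\]
Since $H^*$ and $N$ have the same diagonal, this keeps the diagonal of $H^*\Psi$ equal to zero. Give $\omega_i$ the sign opposite to that of $H^*_{ij}$, so that the new entry $\Psi_{ii}$ is a positive multiple of $|\omega_i|$. The Schur complement of this entry in the leading $i \times i$ block differs by $O(|\omega_i|)$ from the previous leading $(i-1) \times (i-1)$ block. Hence, the leading $i \times i$ block is positive definite if $|\omega_i|$ is small enough. After the last addition, $\Psi$ is positive definite and supported on the tree, and (e) holds.
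\end{proof}

\begin{proof}[Proof of Theorem \ref{the:above}]
Choose a spanning tree of $G_K$ and label it as above. Give node 1 a mother $M$, and give each node $i$ two fathers $F_i$ and $F'_i$ of its own. Join all these parents by undirected edges, so that their covariance matrix is unrestricted. In this proof, $F=(F_i)_i$ and $F'=(F'_i)_i$. We may assume that $\bar{r}<1$. Apply Lemma \ref{lem:construction} with some $r<\bar{r}$.

We first construct a singular distribution. Let $\eta \sim \mathcal{N}(0,I_k)$ be independent of $(M,f)$. For $\tau>0$, set
\[
\mu=H^TW^{-1}u+\tau\eta, \quad F=\Omega\mu, \quad F'=\Psi(\mu+f), \quad Y=a+\mu+f.
\]
Then, $E[u\mu^T]=H$. The fathers are linear functions of $(f_2,\ldots,f_k,\mu/\tau)$. As $\tau \ra \infty$, this vector tends in mean square to the regular vector $(f_2,\ldots,f_k,\eta)$, whose multiple correlation with $M$ is $r$. Fix $\tau$ so large that the multiple correlation of $M$ with the fathers is less than $\bar{r}$. Let $S_0$ be the covariance matrix of $(Y,M,F,F')$.

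Consider the parameter $\theta_0$ with $b=0$, the matrix $\Omega$ of the lemma, and the matrix $\Gamma$ that maps $(F,F')$ to $F$. Its fitted mean is $\mu$, so its residual is $e=u$. By items (d) and (e) of the lemma,
\begin{gather*}
E[e_iF_i]=(H\Omega)_{ii}=0, \qquad E[e_iF'_i]=((H+Z)\Psi)_{ii}=0,\\
E[ee^T+e\mu^T+\mu e^T]=W+H+H^T=\Lambda.
\end{gather*}
By Equation \ref{eq:first}, the gradient of $L_{S_0}$ in $(\Gamma,\Omega)$ vanishes at $\theta_0$. The last equality holds in every entry, so it also covers the edges of $G_K$ outside the tree. Moreover, item (b) gives
\[
\frac{\partial L_{S_0}}{\partial b}(\theta_0)=-2E[a^T\Omega u]>0.
\]

The variables $F_i$ and $F'_i$ are linearly independent. Indeed, assume that $xF_i+yF'_i=0$. The terms in $\eta$ show that the $i$-th row of $x\Omega+y\Psi$ is zero. What remains is $0=y(\Psi f)_i=-x(\Omega f)_i$. So $x=0$ by item (c), and then $y=0$. Hence, the Hessian in Equation \ref{eq:second} is positive definite at $(S_0,\theta_0)$.

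By the implicit function theorem, for every $S$ near $S_0$, the function $L_S(0,\cdot,\cdot)$ has a stationary point near that of $L_{S_0}$. At this point, $\partial L_S/\partial b>0$. By Lemma \ref{lem:basic} (b),
\begin{equation}\label{eq:slope}
g_S'(0)>0 \quad \text{for every positive definite } S \text{ near } S_0.
\end{equation}

We now approximate $S_0$ from within the model. Add independent $\mathcal{N}(0,\sigma^2)$ noise to each father, obtaining $F_\sigma$ and $F'_\sigma$. Let
\[
Y_\sigma=a+\Psi^{-1}F'_\sigma+\epsilon,
\]
where $\epsilon \sim \mathcal{N}(0,\sigma^2\Psi^{-1})$ is independent of the parents. This distribution is regular. It belongs to the model, with $b^*=1$, $\Omega^*=\Psi/\sigma^2$, and $\Gamma^*$ mapping the fathers to $F'_\sigma/\sigma^2$. Adding independent noise to the fathers cannot increase their multiple correlation with $M$, so $\rho<\bar{r}$. The covariance matrix $\Sigma$ tends to $S_0$ as $\sigma \ra 0$. Thus, $g_\Sigma'(0)>0$ for small $\sigma$ by Equation \ref{eq:slope}.

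For any distribution in the model and any $\theta$, we have $L_\Sigma(\theta) \geq k+\log\det E[ee^T]$. Moreover, $E[ee^T]$ dominates the conditional covariance of $e$ given the fathers. The latter is $\Lambda^*$ with $(b^*-b)^2(1-\rho^2)\var(M)$ added to its $(1,1)$ entry. Since $L_\Sigma(\theta^*)=k+\log\det\Lambda^*$, it follows for $b \leq 0<b^*$ that
\begin{equation}\label{eq:gap}
L_\Sigma(\theta)-L_\Sigma(\theta^*) \geq \log\big(1+(b^*)^2(1-\rho^2)\var(M)\,\Omega^*_{11}\big).
\end{equation}
In our construction, the right-hand side is at least $\log(1+(1-\bar{r}^2)\Psi_{11}/\sigma^2)$, which exceeds $2c$ for small $\sigma$.

Consider the distributions in the model for which $\rho<\bar{r}$, $b^*>0$, $g_\Sigma'(0)>0$ and the right-hand side of Equation \ref{eq:gap} exceeds $2c$. They form an open set, which we have shown to be nonempty. Each of them satisfies (iii). For each of them, $g_S'(0)>0$ for all $S$ near $\Sigma$. Then, the component of $\{g_S \leq g_S(0)\}$ that contains zero is a compact interval with right endpoint zero. The function $g_S$ takes values below $g_S(0)$ on this interval, so it has a local minimum in the interior. This gives (i). The iterates stay in the interval by Lemma \ref{lem:basic} (c), which gives (ii).
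\end{proof}

\begin{proof}[Proof of Theorem \ref{the:star}]
Let $t=b+2$ and $R_1=Y_1-bM=-F+\epsilon_1-tM$. For fixed $b$, the model consists of the densities $p(R_1|F)\prod_{j \geq 2}p(Y_j|R_1)$ with free regression coefficients and variances. Hence, writing $g(t)$ for $g_\Sigma(b)$,
\[
g(t)=k+\log\var(R_1|F)+(k-1)\log\var(Y_2|R_1).
\]
If $\var(F)=v$, $\var(M)=w$ and $\cov(F,M)=-z$, then
\begin{align*}
\var(R_1|F)&=1+t^2(w-z^2/v),\\
\var(Y_2|R_1)&=1+\frac{t^2((v+1)w-z^2)}{1+v-2zt+wt^2}.
\end{align*}

For (i), take $w=v$ and $z=rv$. For each $t>0$, as $v \ra \infty$,
\[
g(t)-k\log v \ra k+k\log\big((1-r^2)t^2\big)-(k-1)\log(t^2-2rt+1).
\]
The derivative of the limit has the sign of $t^2-(k+1)rt+k$. This is negative on an interval of positive numbers, because $r>\rho_{k-1}=2\sqrt{k}/(k+1)$. So, for large $v$, there are $0<t'<t''$ with $g(t')>g(t'')$. Since $g(t) \ra \infty$ as $t \ra \infty$, the function $g$ has a local minimum in $(t',\infty)$. Its only global minimum is $t=0$.

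For (ii), we have $g=10+\log q_1+9\log(q_2/q_3)$, where
\[
q_1=1+10t^2, \qquad q_2=140t^2-20t+11, \qquad q_3=20t^2-20t+11.
\]
Then, $g'(t)=20tQ(t)/(q_1q_2q_3)$ with $Q(t)=q_2q_3+108(11-10t)q_1$. Clearly, $Q(t)>0$ for $t \leq 1$. Moreover,
\[
Q(1+x)=2800x^4-2800x^3-11160x^2-4240x+2629.
\]
By Descartes' rule of signs, $Q$ has at most two roots above 1, counted with multiplicity. Since $Q(1)>0$, $Q(1.5)<0$, $Q(3.6)<0$ and $Q(3.7)>0$, it has exactly two real roots, both simple: $t_1 \in (1,1.5)$ and $t_2 \in (3.6,3.7)$. Thus, $g$ has strict local minima at 0 and $t_2$, a local maximum at $t_1$, and no other stationary points.

The procedure starts at $t=2$, where $g'(2)<0$. Choose $t_3>t_2$ with $g(t_3)>g(2)$. For $S$ near $\Sigma$, these two inequalities persist, and the only stationary point in $[2,t_3]$ is a local minimum near $t_2$. By Lemma \ref{lem:basic} (c), the iterates stay in $[2,t_3]$ and converge to that point. At $t_2$, the fitted coefficient of $M$ is $t_2-2$, and that of $F$ is $\cov(R_1,F)/\var(F)=t_2-1$. The result follows by continuity in $S$.
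\end{proof}

\begin{proof}[Proof of Theorem \ref{the:restarts}]
Take $m$ copies of the UCG in Theorem \ref{the:star} (ii). Join $Y_2$ in each copy to $Y_3$ in the next by an undirected edge. Let $\Sigma_0$ be the covariance matrix of $m$ independent copies of the distribution in that theorem. It belongs to the model.

Let $g$ and $T$ denote the population functions of one copy, as functions of $b$. For any $B=(b_1,\ldots,b_m)$, combine the minimizers of the separate copies into block diagonal matrices $\Gamma$ and $\Omega$. By Equation \ref{eq:first}, the result is stationary in $(\Gamma,\Omega)$ under $\Sigma_0$. This includes the equations for the new edges, because the copies are independent. Hence,
\[
g_{\Sigma_0}(B)=\sum_l g(b_l) \quad \text{and} \quad T_{\Sigma_0}(B)=(T(b_1),\ldots,T(b_m)).
\]
The first function has $2^m$ strict local minima. Surround them with disjoint closed balls such that the function is larger on each boundary than at the corresponding center. For $S$ near $\Sigma_0$, each ball contains a local minimum of $g_S$.

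The values $b=-1/2$ and $b=3$ correspond to $t=3/2$ and $t=5$. Thus,
\[
\exp\big(g(3)-g(-1/2)\big)=\frac{502}{47}\Big(\frac{3411}{411}\cdot\frac{26}{296}\Big)^9<11\Big(\frac{3}{4}\Big)^9<1.
\]
Given the shape of $g$, the component $I_+$ of $\{g \leq g(-1/2)\}$ that contains $-1/2$ is therefore a compact interval that has left endpoint $-1/2$ and contains 3. Let $I=\{g \leq c\}$, with $c$ larger than all the stationary values of $g$ and so large that $I \supseteq [-3,3] \cup I_+$. Then, $I$ is also a compact interval. The endpoints of $I$ and $I_+$ are not stationary. So, by Lemma \ref{lem:basic} (c), $T$ maps each of the two intervals into its own interior.

By compactness, for all $S$ near $\Sigma_0$, the map $T_S$ sends each box $\{B \in I^m : b_l \in I_+\}$ into itself. Hence, any coordinate that starts in $[-1/2,3]$ remains at least $-1/2$. On the other hand, by Lemma \ref{lem:ball}, all the coordinates $b_l$ of the MLE are close to $-2$. So the procedure can converge to the MLE only if it starts in $[-3,-1/2)^m$, which has probability $(5/12)^m$.

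These conclusions hold for all $S$ in an open neighborhood of $\Sigma_0$. Thus, they hold eventually for every distribution in the model whose covariance matrix lies in that neighborhood.
\end{proof}

\begin{proof}[Proof of Theorem \ref{the:warm}]
The initial value $B_0$ is a continuous function of $S$ that equals $B^*$ at $S=\Sigma$. So, for $S$ near $\Sigma$, we have $g_S(B_0) \leq L_\Sigma(\theta^*)+\kappa$ with $\kappa$ as in Lemma \ref{lem:ball}. Then, all the iterates lie in $\Theta_0$. By Lemma \ref{lem:basic} (c), they converge to the only stationary point in $\Theta_0$, which is the unique global minimizer.
\end{proof}

\end{document}
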